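# Exact SAGE Decompositions via Relative Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Magron, Seidler and de Wolff on the algorithm `intsage`, which computes a rational decomposition into a sum of arithmetic-geometric-exponentials (SAGE) for a signomial in the interior of the SAGE cone. We keep all rounding errors relative. One identity for the relative entropy then replaces the perturbation analysis, and no estimate for a pseudo-inverse is needed.

The resulting bounds on the precision and on the number of arithmetic operations are slightly better than the original ones. We also bound the cost of initializing the solver, which the original count leaves out.

## 1. Introduction

This paper is about *exact* certificates of nonnegativity and the cost of computing them. Sums of squares (SOS) are the best known certificates, but their size grows quickly with the degree and the number of variables. For sparse inputs, Chandrasekaran and Shah [CS16] introduced *SAGE certificates*. These solve a *relative entropy program* (REP) whose number of unknowns depends only on the number of terms.

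A numerical solution of such a program is not yet a proof. For SOS, Peyrl and Parrilo [PP08] round it to a rational point and project that point onto the linear constraints. Magron and Wang [MW23] apply this *rounding-projection* scheme to sums of nonnegative circuits, and a recent framework for quadratic modules is given in [HIM26]. Lee, Papp and Varga [LPV25] take another route, which also applies to SAGE: they recover exact certificates from vectors of the dual cone by a weighted least-squares formula.

The work closest to ours is by Magron, Seidler and de Wolff [MSW19], who designed the rounding-projection algorithm `intsage`. Let $f$ be a signomial in the interior of the SAGE cone, with $n$ variables, degree $d$ and $t$ terms. Let $\tau$ bound the bit size of its coefficients, and $\tau_{\rm SAGE}$ that of its distance to the boundary. Their main theorem [MSW19, §4] says that, for suitable precisions of bit size $O(\tau_{\rm SAGE}+\tau+t\log t)$, the algorithm finds a rational SAGE decomposition of $f$ using

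$$O\big((\tau_{\rm SAGE}+\tau+t\log t)\,t^7\log t\big)\tag{1.1}$$

arithmetic operations.

Their proof is the only one we know. It tracks absolute errors, which is delicate because $x\log x$ has unbounded slope at $0$. It needs a bound on the entries of a pseudo-inverse and three perturbation statements. One of these takes three auxiliary inequalities and three cases, and the proof of another is omitted.

**Contributions.** In Section 3 we prove the theorem with precisions of bit size $O(L)$ and with $O(Lt^7)$ operations, where $L:=\tau_{\rm SAGE}+\tau+\log t$. We round *inside* the space of linear constraints, with a small relative error in every coordinate. Signs and zeros are then preserved automatically, and the error analysis reduces to the single line (3.1). We use no lemma of [MSW19].

Two points in the statement have to be made precise.

- *Subroutines.* In [MSW19] the solver and the rounding routine are described only by their accuracy. The theorem cannot hold for all such routines, as Appendix A.2 shows. We keep the algorithm and supply both routines.
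- *Set-up.* The bound (1.1) counts the Newton steps of the solver. It includes neither the search for a starting point nor the initial linear algebra on the exponents, and its proof absorbs $\log d$ into $\log t$. With the same accounting, our bound holds for all $n$ and $d$. We show that the uncounted set-up costs $O(t^7\log(2d)+nt^2)$. So even the complete count is within (1.1) when $\log d=O(\tau_{\rm SAGE}+\tau+t\log t)$ and $n=O(t^6)$. We do not claim (1.1) for the complete count with arbitrary $n$ and $d$; see Section 4.

Several ingredients are known. The exchange step in Lemma 3.1 comes from the cancellation-free decompositions of Murray, Chandrasekaran and Wierman [MCW21]; see also [Wan22]. Rescaling before projecting, as in Lemma 3.4, is Dikin's affine scaling [Dik67], and weighted projections yield exact solutions in [MY93, LPV25]. Relative rounding inside a polyhedron also appears in [DKN+26]. The solver is the barrier method already invoked in [MSW19], and we check its hypotheses much as [KV16] does for semidefinite programs.

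## 2. Preliminaries

The *bit size* of a reduced fraction is the larger of the binary lengths of its numerator and denominator. We count operations on real numbers, as is implicit in [MSW19]. Field operations, comparisons, square roots and logarithms have unit cost, and rounding a number to $k$ significant bits costs $O(k)$. The $j$-th column of a matrix $c=(c_{ij})$ is written $c^{(j)}$, and $\mathbf 1$ is the all-ones vector.

### 2.1. SAGE Signomials

Fix distinct exponents $\alpha(1),\dots,\alpha(t)\in\mathbb N^n$ of degree at most $d$. We assume $t\ge2$, the case $t=1$ being trivial. A *signomial* $f=\sum_j b_j\exp(\alpha(j)\cdot x)$ is identified with $b\in\mathbb R^t$.

Let $\mathcal C_j$ be the closed convex cone of signomials that are nonnegative on $\mathbb R^n$ and have $b_i\geq0$ for all $i\ne j$. The *SAGE cone* is $\mathcal C_{\rm SAGE}:=\mathcal C_1+\dots+\mathcal C_t$.

Let $Q$ be the matrix with columns $(\alpha(j),1)$. For $u,v\ge0$ put
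$$h(u,v):=u\log\frac{u}{ev},$$
where $h(0,v)=0$, and $h(u,0)=+\infty$ for $u>0$. The function $h$ is convex, and $\log x\ge1-1/x$ gives

$$h(u,v)\ge u-ev\qquad\text{and}\qquad h(u,v)\ge -v.\tag{2.1}$$

**Theorem 2.1** ([CS16, Lemma 2.2]). *A vector $c^{(j)}$ with $c_{ij}\ge0$ for $i\neq j$ lies in $\mathcal C_j$ if and only if some $\nu^{(j)}\in\ker Q$ with $\nu_{ij}\ge0$ for $i\ne j$ satisfies $\sum_{i\ne j}h(\nu_{ij},c_{ij})\le c_{jj}$.*

Accordingly, a *SAGE decomposition* of $f$ is a pair $(c,\nu)$ of $t\times t$ matrices with

$$\sum_j c^{(j)}=b,\qquad Q\nu=0,\qquad c_{ij},\nu_{ij}\ge0\ \ (i\ne j),\qquad \sum_{i\ne j}h(\nu_{ij},c_{ij})\le c_{jj}\ \ (1\le j\le t).\tag{SAGE-feas}$$

The first equation determines the diagonal of $c$. After eliminating it, the last condition says that the *slacks*

$$\sigma_j(c,\nu):=b_j-\sum_{i\ne j}\big(c_{ji}+h(\nu_{ij},c_{ij})\big)$$

are nonnegative. We call a pair $(c,\nu)$ *$B$-bounded* if $Q\nu=0$ and, for all $i\ne j$, the three numbers $c_{ij}$, $\nu_{ij}$ and $|h(\nu_{ij},c_{ij})|$ lie in $[0,B]$.

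### 2.2. Convex and Linear Programming

The following standard results are needed only for the solver.

**Theorem 2.2** ([Ren01, Theorem 2.4.1]). *Let $G$ be a bounded open convex subset of a Euclidean space, with a self-concordant barrier of parameter $\vartheta$. Let $p\in G$ and $0<\gamma\le1$ satisfy $p+\gamma(p-y)\in G$ for all $y\in G$. Given a linear function $s$ and $0<\eta<1$, the barrier method started at $p$ finds $y\in G$ with*
$$\sup_G s-s(y)\le\eta\,\big(\sup_G s-\inf_G s\big)$$
*in $O\big(\sqrt\vartheta\,\log\frac{\vartheta}{\gamma\eta}\big)$ Newton steps.*

The barrier $-\log u$ of a half-line has parameter $1$. The barrier $-\log(z-h(u,v))-\log u-\log v$ of $\{u,v>0,\ z>h(u,v)\}$ has parameter $3$; this is the scalar case of [FS23, Corollary 1.7] after a linear substitution. Parameters add under sums of barriers and do not grow under affine substitutions [Ren01, §2.3].

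**Theorem 2.3** ([Vai90]). *A linear program with $O(t)$ variables and constraints, whose integer data occupy $N$ bits in total, can be solved exactly in $O(t^3N)$ arithmetic operations.*

## 3. Certifying Nonnegativity via SAGE

From now on $f$ lies in the interior of $\mathcal C_{\rm SAGE}\subset\mathbb R^t$ and has rational coefficients of bit size at most $\tau$. In particular $|b_j|\le2^\tau-1$. About the positive integer $\tau_{\rm SAGE}$ we use only that the distance from $b$ to the boundary, in some $\ell_p$-norm, exceeds $2^{-\tau_{\rm SAGE}}$. Put

$$\varepsilon:=2^{-\tau_{\rm SAGE}}/t,\qquad M:=3t\,2^\tau,\qquad K:=2tM.$$

Unlike [MSW19], we allow off-diagonal entries of $\nu$ to vanish. This is necessary, since $\nu^{(j)}=0$ whenever $\alpha(j)$ is a vertex of the Newton polytope.

**Lemma 3.1.** *There is an $M$-bounded pair whose slacks are all at least $\varepsilon$.*

*Proof.* The vector $a:=b-\varepsilon\mathbf 1$ lies in $\mathcal C_{\rm SAGE}$, and $|a_i|\le2^\tau$. Among the matrices $c$ with $c^{(j)}\in\mathcal C_j$ and $\sum_jc^{(j)}=a$, choose one of maximal trace. It exists because the cones are closed and maximizing the trace amounts to minimizing the sum of the off-diagonal entries, which are nonnegative and determine $c$.

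Suppose that $c_{kk}<0<c_{kj}$. For small $\theta>0$, replace the columns $c^{(j)}$ and $c^{(k)}$ by $c^{(j)}+\theta c^{(k)}\in\mathcal C_j$ and $(1-\theta)c^{(k)}\in\mathcal C_k$. The trace grows by $\theta(c_{jk}-c_{kk})>0$, a contradiction. So no row of $c$ has entries of both signs, and therefore $|c_{ij}|\le|a_i|\le2^\tau$.

Take $\nu$ from Theorem 2.1 and write $h_{ij}:=h(\nu_{ij},c_{ij})$. Then $\sigma_j=\varepsilon+c_{jj}-\sum_{i\ne j}h_{ij}\ge\varepsilon$. By (2.1) we have $0\le\nu_{ij}\le h_{ij}+ec_{ij}$ for $i\neq j$, while
$$\sum_{i\ne j}(h_{ij}+ec_{ij})\le c_{jj}+e\sum_{i\ne j}c_{ij}\le M.$$
Hence $\nu_{ij}\le M$ and $-M\le-ec_{ij}\le h_{ij}\le M$. ∎

### 3.1. Algorithm `intsage`

We recall the algorithm of [MSW19]. The routine `round` returns a rational matrix whose entries have relative error at most $\hat\delta$.

**Algorithm 3.2** (`intsage`).

**Require:** $f$ as above, and rational precisions $\hat\delta,\tilde\delta\in(0,1]$.
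**Ensure:** a rational SAGE decomposition $(c,\nu)$ of $f$.

1. Compute $Q$ and its pseudo-inverse $Q^+$.
2. $(\tilde c,\tilde\nu)\gets\mathtt{REP}(f,\tilde\delta)$.
3. *Rounding:* $\hat c\gets\mathtt{round}(\tilde c,\hat\delta)$ and $\hat\nu\gets\mathtt{round}(\tilde\nu,\hat\delta)$.
4. *Projection:* $\nu\gets(I-Q^+Q)\hat\nu$, then $c_{ij}\gets\hat c_{ij}$ for $i\ne j$, and $c_{jj}\gets b_j-\sum_{i\ne j}c_{ji}$.
5. *Verification:* if the inequalities of (SAGE-feas) hold, return $(c,\nu)$. Otherwise halve $\hat\delta$ and $\tilde\delta$ and go to step 2.

In [MSW19] the sum in step 4 is printed with its indices transposed. The form above is the one that gives $\sum_jc^{(j)}=b$, as intended there.

Only the kernel of $Q$ matters. We therefore replace $Q$ at the outset by a maximal set of independent rows, so that it has at most $t$ rows. This and step 1 take $O(nt^2+t^3)$ operations, which we count as part of the *set-up*.

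The next two lemmas supply the subroutines.

**Lemma 3.3** (`REP`). *After a set-up that depends only on the exponents and takes $O(t^7\log(2d)+nt^2)$ operations, the barrier method finds a $K$-bounded pair with all slacks at least $\varepsilon-\tilde\delta$ in $O(t^7\log(K/\tilde\delta))$ operations.*

The proof, in Appendix A.1, checks the hypotheses of Theorem 2.2 inside a box that contains the pair of Lemma 3.1. The solver does not need to know $\varepsilon$.

We round $\tilde c$ entry by entry, and each column of $\tilde\nu$ as follows.

**Lemma 3.4** (`round`). *Given $v\in\ker Q$, one finds in $O(t^3+t\log(t/\hat\delta))$ operations a rational $\hat v\in\ker Q$ with $|\hat v_i-v_i|\le\hat\delta|v_i|$ for all $i$.*

*Proof.* Round each entry, so that $v_i=r_iu_i$ with $r_i\in\mathbb Q$ and $|u_i-1|\le\hat\delta/(2t)$. If $v_i=0$, take $r_i=0$ and $u_i=1$.

Let $S:=\operatorname{diag}(r)$, and let $\Pi$ be the orthogonal projector onto $\ker(QS)$. It is rational and is computed in $O(t^3)$ operations. Then $\hat v:=S\Pi\mathbf 1$ is rational and lies in $\ker Q$.

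Since $QSu=Qv=0$, we have $\Pi u=u$, and so $\hat v-v=S\Pi(\mathbf 1-u)$. As $\Pi$ does not increase lengths,
$$|\hat v_i-v_i|\le|r_i|\,\|\mathbf 1-u\|_2\le2|v_i|\cdot\sqrt t\,\frac{\hat\delta}{2t}\le\hat\delta|v_i|.\qquad∎$$

Thus the effective projection takes place inside `round`, in rescaled coordinates, and step 4 leaves $\hat\nu$ unchanged.

### 3.2. Arithmetic Complexity

**Theorem 3.5.** *Let $f$ lie in the interior of $\mathcal C_{\rm SAGE}$, with $\tau$ and $\tau_{\rm SAGE}$ as above, and let $L:=\tau_{\rm SAGE}+\tau+\log t$. The number*
$$\delta:=\frac{\varepsilon}{16tK}=\frac{2^{-\tau_{\rm SAGE}-\tau}}{96\,t^4}$$
*has bit size $O(L)$, and $\mathtt{intsage}(f,\delta,\delta)$ returns a rational SAGE decomposition of $f$ in its first pass. It uses $O(Lt^7)$ arithmetic operations after the set-up, and $O\big((L+\log d)\,t^7+nt^2\big)$ including the set-up. The algorithm also terminates for all other initial precisions.*

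*Proof.* Consider any pass with $\hat\delta,\tilde\delta\le\delta$. The pair $(c,\nu)$ of step 4 is rational and satisfies both equations of (SAGE-feas). By Lemma 3.4, $\nu=\hat\nu$.

Fix $i\ne j$. Then $\nu_{ij}=\lambda\tilde\nu_{ij}$ and $c_{ij}=\mu\tilde c_{ij}$ with $|\lambda-1|,|\mu-1|\le\delta\le\frac12$. In particular $\nu_{ij},c_{ij}\ge0$, and $\lambda\log\frac\lambda\mu\le\frac\lambda\mu(\lambda-\mu)\le6\delta$. The pair $(\tilde c,\tilde\nu)$ is $K$-bounded by Lemma 3.3, so $c_{ij}\le\tilde c_{ij}+K\delta$ and

$$h(\nu_{ij},c_{ij})=\lambda\,h(\tilde\nu_{ij},\tilde c_{ij})+\tilde\nu_{ij}\,\lambda\log\frac\lambda\mu\ \le\ h(\tilde\nu_{ij},\tilde c_{ij})+7K\delta.\tag{3.1}$$

This includes the case $\tilde\nu_{ij}=0$. Summing these estimates gives
$$\sigma_j(c,\nu)\ \ge\ \varepsilon-\delta-8(t-1)K\delta\ \ge\ \varepsilon-8tK\delta\ =\ \varepsilon/2.$$
So the verification succeeds. From any initial precisions, the algorithm either stops earlier or reaches such a pass by halving.

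For $\hat\delta=\tilde\delta=\delta$, step 2 costs $O(t^7\log(K/\delta))=O(Lt^7)$, and steps 3 to 5 cost $O(t^4+t^2L)$. Lemma 3.3 bounds the set-up. ∎

Since $L\le\tau_{\rm SAGE}+\tau+t\log t$, this gives the precision bound of [MSW19] and, with the accounting used there, the bound (1.1).

## 4. Conclusion and Outlook

With relative errors, the analysis of `intsage` needs neither lower bounds on the entries of a certificate nor any information on the conditioning of $Q$. The degree and the number of variables enter only through the set-up.

Solving a linear feasibility problem cannot be avoided. Suppose that $\alpha(1)$ lies in the convex hull of the other exponents, and take $b=(-\frac12,1,\dots,1)$. By the AM/GM inequality, every vector within $\ell_\infty$-distance $\frac14$ of $b$ lies in $\mathcal C_1$, so $\tau$ and $\tau_{\rm SAGE}$ are $O(1)$. Every SAGE decomposition has $c_{11}<0$. Hence $\nu^{(1)}\ne0$, and this column expresses $\alpha(1)$ as a convex combination of the other exponents.

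A complete count that is free of $d$ thus includes such a count for general linear feasibility. The strongly polynomial algorithm announced in [SP26] could replace Theorem 2.3 and remove $\log d$ from our set-up, at the price of a far larger power of $t$. We have not used it. We also leave open the Boolean complexity of `intsage`, a question raised in [MSW19].

## References

[CS16] V. Chandrasekaran and P. Shah. Relative entropy relaxations for signomial optimization. *SIAM J. Optim.* 26, 2016.

[Dik67] I. I. Dikin. Iterative solution of problems of linear and quadratic programming. *Soviet Math. Dokl.* 8, 1967.

[DKN+26] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh. Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time. arXiv:2610.26073, 2026.

[FS23] H. Fawzi and J. Saunderson. Optimal self-concordant barriers for quantum relative entropies. *SIAM J. Optim.* 33, 2023. Numbering as in arXiv:2205.04581.

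[HIM26] D. Henrion, A. Ibrahim and V. Magron. Exact certification for conic optimization over quadratic modules: partitions of unity and recession directions. arXiv:2611.06315, 2026.

[KV16] E. de Klerk and F. Vallentin. On the Turing model complexity of interior point methods for semidefinite programming. *SIAM J. Optim.* 26, 2016.

[LPV25] J. Lee, D. Papp and A. Varga. Dual certificates of primal cone membership. arXiv:2506.12256, 2025.

[MCW21] R. Murray, V. Chandrasekaran and A. Wierman. Newton polytopes and relative entropy optimization. *Found. Comput. Math.* 21, 2021.

[MSW19] V. Magron, H. Seidler and T. de Wolff. Exact optimization via sums of nonnegative circuits and sums of AM/GM exponentials. arXiv:1902.02123, 2019. We refer to the revised version, whose bounds involve $\tau_{\rm SAGE}$.

[MW23] V. Magron and J. Wang. SONC optimization and exact nonnegativity certificates via second-order cone programming. *J. Symbolic Comput.* 115, 2023.

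[MY93] S. Mehrotra and Y. Ye. Finding an interior point in the optimal face of linear programs. *Math. Programming* 62, 1993.

[PP08] H. Peyrl and P. A. Parrilo. Computing sum of squares decompositions with rational coefficients. *Theoret. Comput. Sci.* 409, 2008.

[Ren01] J. Renegar. *A Mathematical View of Interior-Point Methods in Convex Optimization*. SIAM, 2001.

[SP26] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*. Preprint, arXiv:2612.15390, 2026.

[Vai90] P. M. Vaidya. An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations. *Math. Programming* 47, 1990.

[Wan22] J. Wang. Nonnegative polynomials and circuit polynomials. *SIAM J. Appl. Algebra Geom.* 6, 2022.

## Appendix A

### A.1. Proof of Lemma 3.3

*Set-up.* For each pair $i\ne j$, maximize $v_i$ over the nonempty polytope
$$P_j:=\{v\in\ker Q:\ 0\le v_k\le1\text{ for all }k\ne j\}.$$
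Each of these linear programs occupies $O(t^2\log(2d))$ bits. By Theorem 2.3 they cost $O(t^7\log(2d))$ in total.

Let $w^{(j)}\in\ker Q$ be the sum of the $t-1$ maximizers found in $P_j$. Then

$$0\le v_i\le w_{ij}\le t\qquad\text{for all }v\in P_j\text{ and }i\ne j.\tag{A.1}$$

Put $E:=\{(i,j):i\ne j,\ w_{ij}>0\}$.

*The domain.* Let $R:=tM$ and $H:=4tR$. Let $V$ be the linear space of tuples $(\nu,c,z,s)$, consisting of three $t\times t$ matrices and a real number, such that:

- $Q\nu=0$, and the off-diagonal entries of $\nu$ vanish outside $E$;
- $c$ and $z$ vanish outside $E$.

The columns of $\nu$ sum to zero, so its diagonal is determined by its other entries. Put $\ell_j:=b_j-\sum_{i\ne j}(c_{ji}+z_{ij})$, and define $G\subset V$ by

$$0<\nu_{ij}<2Mw_{ij},\qquad 0<c_{ij}<2R,\qquad h(\nu_{ij},c_{ij})<z_{ij}<2R\qquad\text{for }(i,j)\in E,\tag{A.2}$$

$$-3H<s<\ell_j\qquad\text{for }1\le j\le t.\tag{A.3}$$

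By (2.1), the conditions (A.2) imply $|h(\nu_{ij},c_{ij})|<2R$ and $|z_{ij}|<2R$, and hence $|\ell_j|<H$. Thus $G$ is bounded, open in $V$ and convex. Adding the barriers of Section 2.2 gives a barrier for $G$ with $\vartheta\le6|E|+t+1\le6t^2$.

*The starting point.* Let $p\in V$ have $\nu=Mw$, $c_{ij}=z_{ij}=R$ on $E$, and $s=-2H$. The coordinates $\nu_{ij},c_{ij},z_{ij},s$ of a point of $G$ differ from those of $p$ by at most $Mw_{ij},R,3R,3H$, respectively.

Conversely, a point of $V$ that differs from $p$ by at most a quarter of these amounts lies in $G$. Indeed, it has $\nu_{ij}\le\frac54R<ec_{ij}$, so $h(\nu_{ij},c_{ij})<0<z_{ij}$. The other bounds in (A.2) are immediate, and $-3H<s<-H<\ell_j$. Hence Theorem 2.2 applies with $\gamma=\frac14$.

*The optimal value.* Take $(c,\nu)$ from Lemma 3.1. Since $\nu^{(j)}/M\in P_j$, (A.1) gives $\nu_{ij}\le Mw_{ij}$ for $i\ne j$. In particular the off-diagonal entries of $\nu$ vanish outside $E$.

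Replace the entries of $c$ outside $E$ by zero, which decreases no slack. Put $z_{ij}:=h(\nu_{ij},c_{ij})$ on $E$, and $s:=\varepsilon$. This point of $V$ satisfies (A.2) and (A.3) with weak inequalities. By convexity, the open segment joining it to $p$ lies in $G$. Therefore $\sup_Gs\ge\varepsilon$.

*The count.* The range of $s$ on $G$ has length at most $4H$. With $\eta:=\tilde\delta/(4H)$, Theorem 2.2 yields a point of $G$ with $s\ge\varepsilon-\tilde\delta$ after $O(t\log(K/\tilde\delta))$ Newton steps. Each step costs $O(t^6)$, because $\dim V\le3t^2$. The pair $(c,\nu)$ of this point is $K$-bounded, since $K=2R$, and its slacks satisfy $\sigma_j\ge\ell_j>s$. ∎

### A.2. An Example where Entrywise Rounding Fails

Write $y_k=\exp x_k$ and consider
$$f=1-y_1+y_1^3+y_2+y_1y_2,$$
with the terms in this order. Let $\tilde\nu^{(2)}=(\frac23,-1,\frac13,0,0)$ and $\tilde c_{12}=\tilde c_{32}=\frac23$. Let the other columns of $\tilde\nu$ and the other off-diagonal entries of $\tilde c$ be zero, and fill in the diagonal of $\tilde c$ from $\sum_j\tilde c^{(j)}=b$.

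The slacks are $\frac13,\frac13\log2,\frac13,1,1$. They are positive, so $f$ lies in the interior of $\mathcal C_{\rm SAGE}$. The pair is an exact solution, which a solver may return at every precision.

Rounding $\tilde\nu^{(2)}$ entrywise in binary floating point, with any number of bits, gives $(2a,-1,a,0,0)$ with $a$ dyadic. The kernel of $Q$ has the orthogonal basis
$$(2,-3,1,0,0),\qquad(4,1,-5,-14,14).$$
The rounded vector has inner product $3a-1\ne0$ with the second basis vector. So the last two entries of its orthogonal projection onto $\ker Q$ are nonzero and have opposite signs. With this solver and this rounding, the verification in step 5 fails at every precision. The rounding of Lemma 3.4 keeps both entries equal to zero.
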